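\documentclass{amsart}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\ZZ}{{\mathbb Z}}

\begin{document}

\begin{center}
\textbf{When does `No Common Mechanism' lead to `SIN'? A short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}

A `no common mechanism' (NCM) model lets each site of an alignment evolve with its own parameters on a shared tree. Steel determined, for several such models and methods, whether estimation of the tree suffers from statistical inconsistency (SIN). His proof draws on separate results about parsimony, mixtures, linear invariants and neighbour-joining. We give a short proof of the whole theorem that uses none of these results. Linear invariants are handled by a sign test based on rock--paper--scissors, the Felsenstein Zone by cutting two edges, and the molecular clock by the convexity of $x^2$. The same arguments cover every symmetric model with at least three states, as well as clock-like processes that are not reversible.

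\section{Introduction}

A tree reconstruction method exhibits statistical inconsistency (SIN) if its chance of finding the generating tree fails to approach $1$ as the sequences grow. The classical example is maximum parsimony \citep{fels}. Maximum likelihood (ML) escapes SIN under the usual identifiable models, in which all sites share their parameters. When there is no common mechanism (NCM), however, each new site brings new unknowns, and the standard consistency arguments are unavailable.

\citet[Theorem 1]{steel} showed that the outcome then depends on both the model and the method. ML fails for the symmetric models with finitely many states, and for two states every method fails. Yet the tree can be recovered with four states, with infinitely many states, or under a molecular clock.

How much theory do these conclusions require? We show that elementary probability is enough. We first review the earlier arguments and indicate which ideas we take from them. We then describe the models and state the theorem. After some brief comments, the Appendix gives the complete proof.

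\section{What did the earlier arguments require?}

Steel's proof that ML fails combines the equivalence of ML and parsimony under NCM \citep{tuf,fischer} with the inconsistency of parsimony \citep{fels,shu}. We use the observation of \citet{tuf} that the likelihood is maximized at extreme branch lengths, and Felsenstein's idea of two long branches. Taking those branches to be infinitely long, and all others to have length zero, leaves just one kind of site pattern to examine, for any number of states or species. Parsimony is then not needed.

The failure of all methods for two states comes from mixtures on different trees that have the same distribution \citep{mms,sv}. Our numerical example is an instance of the symmetric construction of \citet{sv}, and we verify it directly.

For four states, Steel used the linear invariants of \citet{fu}, which go back to \citet{lake}. \citet{sv} showed that the sign of such an invariant identifies a quartet. \citet{cs} obtained Lake-type invariants for general numbers of states, and made systematic use of the random cluster description that we adopt below. Our statistic is of Lake's type. Its advantage is that it is a product of two antisymmetric factors, so its mean can be read off without computing any pattern probabilities.

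Under a clock, Steel used the spectral decomposition of a reversible process and the safety radius of neighbour-joining \citep{att}; see \citet{mlp} for another proof of the latter. We replace the first by a convexity inequality, and the second by a much weaker bound that takes two paragraphs to prove. That proof views the neighbour-joining criterion through sums of distances to the leaves, an idea found in \citet{weller}.

For infinitely many states, the argument of Steel, which follows \citet{war}, is already short and we keep it. In every part, Chebyshev's inequality on a compact set takes the place of his use of Azuma's inequality and slowly growing parameter sets.

\section{Models and ML estimation}

Unless stated otherwise, a {\em tree} is an unrooted binary tree with leaves $1,\dots,n$, where $n\ge4$ is fixed. A {\em cherry} is a pair of leaves with a common neighbour. A tree {\em displays} $ab|cd$ if its $a$--$b$ and $c$--$d$ paths have no vertex in common. For any four leaves, exactly one of the three pairings is displayed.

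\subsection{CM and NCM}
Site patterns $\chi^1,\dots,\chi^k$ are generated independently on a tree $T$, with site $s$ using a parameter $\theta_s$ from an open set $\Theta(T)$. In the common mechanism (CM) version of a model the $\theta_s$ are equal, and in the NCM version they are unrestricted. ML selects a tree $T'$ that maximizes
\[
\sup_{\theta\in\Theta(T')}\prod_s\PP(\chi^s\mid T',\theta)\quad\text{(CM)},
\qquad\text{or}\qquad
\prod_s\sup_{\theta\in\Theta(T')}\PP(\chi^s\mid T',\theta)\quad\text{(NCM)}.
\]

\subsection{The symmetric models ($N_r$ and $N_\infty$)}
The $N_r$ model has $r$ states, a uniform state at the root, and equal rates for all substitutions; $N_4$ is the Jukes--Cantor model. Its transition matrix on an edge $e$ of length $t$ is $q_eI+(1-q_e)J/r$, where $J$ is the all-ones matrix and $q_e=\exp(-rt/(r-1))$. Thus the state is copied along $e$ with probability $q_e$, and is otherwise redrawn uniformly. Equivalently, a site pattern arises in two steps:
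\begin{enumerate}
\item Independently for each edge $e$, keep $e$ with probability $q_e$ and cut it otherwise. Let $\Pi$ be the partition of the leaves according to the resulting components.
\item Give the blocks of $\Pi$ independent uniform states.
\end{enumerate}
In the $N_\infty$ model each cut produces a new state, so the observation is $\Pi$ itself.

Positive, finite branch lengths correspond to $q=(q_e)\in\Theta(T)=(0,1)^{E(T)}$. The pattern probabilities are polynomials in $q$, and the description above also makes sense on the closed cube.

Call a partition {\em realizable} on $T$ if some set of cuts produces it. For $q\in\Theta(T)$, these are exactly the partitions of positive probability. Let $\rho(ab|cd)$ be the probability that $\Pi$, restricted to the four leaves $a,b,c,d$, has blocks $\{a,b\}$ and $\{c,d\}$. This event needs two disjoint paths, and it occurs if we keep just the edges of those paths. So, for $q\in\Theta(T)$,
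\begin{equation}\label{rho}
\rho(ab|cd)>0\iff T\text{ displays }ab|cd .
\end{equation}

\subsection{Clock-like models}
Here $T$ is obtained from a rooted binary tree by suppressing the root. The parameter of a site consists of a rate matrix $Q$ on $r\ge2$ states, with positive off-diagonal entries, and heights $t_v$ that are zero at the leaves and increase strictly towards the root. The root state follows the stationary distribution $\pi$ of $Q$, and the edge from $u$ to its child $v$ has transition matrix $\exp((t_u-t_v)Q)$. Requiring $Q$ to be reversible gives the general time reversible (GTR) model with a clock.

The {\em uncorrected dissimilarity} of two leaves is the proportion of sites at which their states differ.

\section{Which models and methods lead to SIN?}

We use the definition of \citet{steel}.

\medskip
\noindent{\bf Definition:} A method is {\em statistically consistent} for NCM data if, for every $T$, every compact $C\subset\Theta(T)$ and all $\theta_1,\theta_2,\ldots\in C$, the probability that it returns $T$ from the first $k$ sites tends to $1$.
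\medskip

The set $C$ is not known to the method, and does not constrain the suprema in ML. The following result contains all of Steel's theorem.

\begin{theorem}\label{main}
\mbox{}
\begin{itemize}
\item[{\rm i.}] {\rm[{\bf Finitely many states: ML fails}]}
For every finite $r\ge2$, ML under NCM--$N_r$ is inconsistent, even for CM--$N_r$ data. Indeed, every tree $T$ has branch lengths for which the probability that $T$ is an ML tree tends to $0$. Furthermore, every method is inconsistent for NCM--$N_2$ data.
\item[{\rm ii.}] {\rm[{\bf Three or more states: a sign test succeeds}]}
For every finite $r\ge3$, and so for the Jukes--Cantor model, some method is consistent for NCM--$N_r$ data.
\item[{\rm iii.}] {\rm[{\bf A clock: neighbour-joining succeeds}]}
If each site has its own positive rate matrix (GTR or not) and its own clock-like branch lengths, then neighbour-joining applied to the uncorrected dissimilarities is consistent.
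\item[{\rm iv.}] {\rm[{\bf Infinitely many states: ML succeeds}]}
ML under either NCM--$N_\infty$ or CM--$N_\infty$ is consistent for NCM--$N_\infty$ data.
\end{itemize}
\end{theorem}

\section{Concluding comments}

The three positive results hold for the same reason. In each case, the tree is revealed by inequalities that are linear in the pattern probabilities, and such inequalities survive averaging over sites with different parameters.

The proof also shows where a third state is used. The sign test needs a nonzero function $\omega$ on $\ZZ_r$ with $\omega(-x)=-\omega(x)$, and one exists exactly when $r\ge3$. Since the test sees only differences of states, whose joint law does not depend on the root state, part (ii) remains true with an arbitrary root distribution at each site.

Our error tolerance for neighbour-joining is far smaller than Atteson's. This is harmless for consistency, but his theorem remains the right tool for bounding the required sequence length.

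\begin{thebibliography}{99}
\bibitem[Atteson(1999)]{att} Atteson, K. 1999. The performance of neighbor-joining methods of phylogenetic reconstruction. Algorithmica 25:251--278.
\bibitem[Bandelt and Dress(1986)]{bd} Bandelt, H.-J., and A. Dress. 1986. Reconstructing the shape of a tree from observed dissimilarity data. Adv. Appl. Math. 7:309--343.
\bibitem[Casanellas and Steel(2017)]{cs} Casanellas, M., and M. Steel. 2017. Phylogenetic mixtures and linear invariants for equal input models. J. Math. Biol. 74:1107--1138. arXiv:1602.04671.
\bibitem[Felsenstein(1978)]{fels} Felsenstein, J. 1978. Cases in which parsimony or compatibility methods will be positively misleading. Syst. Zool. 27:401--410.
\bibitem[Fischer and Thatte(2010)]{fischer} Fischer, M., and B. Thatte. 2010. Revisiting an equivalence between maximum parsimony and maximum likelihood methods in phylogenetics. Bull. Math. Biol. 72:208--220. arXiv:0808.3609.
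\bibitem[Lake(1987)]{lake} Lake, J. A. 1987. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. Mol. Biol. Evol. 4:167--191.
\bibitem[Matsen et~al.(2008)]{mms} Matsen, F. A., E. Mossel, and M. Steel. 2008. Mixed-up trees: the structure of phylogenetic mixtures. Bull. Math. Biol. 70:1115--1139. arXiv:0705.4328.
\bibitem[Mihaescu et~al.(2009)]{mlp} Mihaescu, R., D. Levy, and L. Pachter. 2009. Why neighbor-joining works. Algorithmica 54:1--24. arXiv:cs/0602041.
\bibitem[Saitou and Nei(1987)]{sn} Saitou, N., and M. Nei. 1987. The neighbor-joining method: a new method for reconstructing phylogenetic trees. Mol. Biol. Evol. 4:406--425.
\bibitem[Schulmeister(2004)]{shu} Schulmeister, S. 2004. Inconsistency of maximum parsimony revisited. Syst. Biol. 53:521--528.
\bibitem[Steel(2011)]{steel} Steel, M. 2011. Can we avoid `SIN' in the house of `no common mechanism'? Syst. Biol. 60:96--109. We follow the 2009 preprint, arXiv:0912.0041.
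\bibitem[Steel and Fu(1995)]{fu} Steel, M., and Y.-X. Fu. 1995. Classifying and counting linear phylogenetic invariants for the Jukes--Cantor model. J. Comput. Biol. 2:39--47.
\bibitem[\v{S}tefankovi\v{c} and Vigoda(2007)]{sv} \v{S}tefankovi\v{c}, D., and E. Vigoda. 2007. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. J. Comput. Biol. 14:156--189. arXiv:q-bio/0609038.
\bibitem[Studier and Keppler(1988)]{sk} Studier, J. A., and K. J. Keppler. 1988. A note on the neighbor-joining algorithm of Saitou and Nei. Mol. Biol. Evol. 5:729--731.
\bibitem[Tuffley and Steel(1997)]{tuf} Tuffley, C., and M. Steel. 1997. Links between maximum likelihood and maximum parsimony under a simple model of site substitution. Bull. Math. Biol. 59:581--607.
\bibitem[Warnow et~al.(2006)]{war} Warnow, T., S. N. Evans, D. Ringe, and L. Nakhleh. 2006. A stochastic model of language evolution that incorporates homoplasy and borrowing. In Phylogenetic Methods and the Prehistory of Languages. McDonald Institute, Cambridge.
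\bibitem[Weller(2023)]{weller} Weller, M. 2023. Neighbor joining and leaf status. arXiv:2305.18866.
\end{thebibliography}

\section{Appendix: Technical details}

We begin with three lemmas. The first two are standard \citep[for the second, see][]{bd}. For a real function $h$ on the finite set of site patterns, write $\bar h=\frac1k\sum_{s=1}^k h(\chi^s)$.

\begin{lemma}\label{avg}
Suppose that all $\theta_s$ lie in a compact set $C$. Then $\bar h-\EE\bar h\to0$ in probability. If $\EE_\theta h>0$ for all $\theta\in C$, then $\PP(\bar h>0)\to1$.
\end{lemma}

\begin{proof}
The variance of $\bar h$ is at most $(\max h^2)/k$, so Chebyshev's inequality gives the first claim. For the second, $\EE\bar h$ is at least the minimum on $C$ of the continuous positive function $\theta\mapsto\EE_\theta h$.
\end{proof}

\begin{lemma}\label{quartet}
{\rm(a)} If $\{a,b\}$ is not a cherry of a tree, then that tree displays $ad|bc$ for some leaves $c,d$.
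{\rm(b)} If $T\ne T'$, there are leaves such that $T$ displays $ab|cd$ and $T'$ displays $ad|bc$.
\end{lemma}

\begin{proof}
(a) Take $d$ and $c$ in the branches that leave the $a$--$b$ path next to $a$ and next to $b$, respectively.
(b) Let $\{a,b\}$ be a cherry of $T$. If it is not a cherry of $T'$, apply (a) to $T'$. Otherwise, deleting $b$ and suppressing its neighbour leaves two distinct smaller trees, and we use induction.
\end{proof}

To describe neighbour-joining \citep{sn,sk}, take a dissimilarity $D$ on $n$ taxa and put
\[
D(ij,l)=\tfrac12\big(D(i,l)+D(j,l)-D(i,j)\big),\qquad
S(i,j)=D(i,j)+\sum_{l\ne i,j}D(ij,l).
\]
The method joins a pair $i,j$ with the largest score $S$, and replaces it by one taxon at distance $D(ij,l)$ from each other taxon $l$. It repeats this until three taxa remain. This is the usual rule, since $-2S(i,j)=(n-2)D(i,j)-\sum_lD(i,l)-\sum_lD(j,l)$.

\begin{lemma}\label{nj}
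Let $D$ be the path metric of a tree $T$ with $n\ge3$ leaves and edge weights at least $\epsilon>0$. If $|\hat D-D|\le2^{-n}\epsilon$ on all pairs of leaves, then neighbour-joining applied to $\hat D$ returns $T$, however ties are broken.
\end{lemma}

\begin{proof}
The case $n=3$ is trivial, so let $n\ge4$. Let $f(v)$ be the sum of the distances from a vertex $v$ to the leaves, and let $v^*$ maximize $f$ among interior vertices. If $v^*$ had two interior neighbours, one of them would lead to $m<n/2$ leaves, and moving to it along an edge of weight $w$ would raise $f$ by $(n-2m)w>0$. So $v^*$ is adjacent to both leaves of a cherry. Now $D(ij,l)$ is the distance from $l$ to the $i$--$j$ path. Hence, for an interior vertex $v$ of that path,
\[
f(v)-S(i,j)=\sum_{l\ne i,j}(\text{distance from $v$ to the vertex where $l$ joins the path}).
\]
This is $0$ if $\{i,j\}$ is a cherry, and at least $\epsilon$ otherwise. So some cherry has score $f(v^*)$, and every non-cherry has score at most $f(v^*)-\epsilon$.

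Put $\eta=2^{-n}\epsilon$. Passing to $\hat D$ changes each $D(ij,l)$ by at most $3\eta/2$, and so changes each score by at most $3n\eta/2<\epsilon/2$. Thus a cherry is joined. The replacement step turns $D$ into the path metric of $T$ with these two leaves removed, and the error is now at most $3\eta/2<2^{-(n-1)}\epsilon$. Induction completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\mbox{}

\medskip
\noindent{\em Part (i), first claim.}
Given the cuts, a pattern $\chi$ has probability $r^{-|\Pi|}$ if it is constant on each block of $\Pi$, and $0$ otherwise. Its unconditional probability is an average of these values, and any one set of cuts can be given probability arbitrarily close to $1$. Therefore
\begin{equation}\label{sup}
\sup_{q\in\Theta(T)}\PP(\chi\mid T,q)=r^{-m_T(\chi)},
\end{equation}
where $m_T(\chi)$ is the least number of blocks in a partition that is realizable on $T$ and has $\chi$ constant on each block.

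Given $T$, choose leaves $a,b$ that are not a cherry, and a tree $T'$ in which they are. Generate a site on $T$ with $q_e=0$ on the pendant edges at $a$ and $b$, and $q_e=1$ elsewhere. All other leaves then share a state $z$, and $\chi_a,\chi_b,z$ are independent and uniform.

Unless $\chi_a=\chi_b\ne z$, both $m_T(\chi)$ and $m_{T'}(\chi)$ equal the number of distinct states in $\chi$: simply cut off those of $a,b$ whose state is not $z$. If $\chi_a=\chi_b\ne z$, then $m_{T'}(\chi)=2$, while $m_T(\chi)=3$ by Lemma~\ref{quartet}(a). Hence
\[
\EE[m_T-m_{T'}]=\PP(\chi_a=\chi_b\ne z)=(r-1)/r^2>0.
\]
By continuity, this mean is also positive at some $q$ in the open cube $\Theta(T)$. Use that $q$ at every site. By Lemma~\ref{avg} and (\ref{sup}), with probability tending to $1$ the NCM likelihood of $T'$ exceeds that of $T$.

\medskip
\noindent{\em Part (i), second claim.}
Write the two states as $\pm1$, and first take $T=12|34$. Consider two parameter vectors, both with $q_e=\frac45$ on the interior edge, and with
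\[
(\tfrac12,\tfrac14,\tfrac12,\tfrac14)\qquad\text{and}\qquad(\tfrac14,\tfrac12,\tfrac14,\tfrac12)
\]
on the pendant edges at $1,2,3,4$. Let $P$ be the equal mixture of their pattern distributions. For each vector, $\EE[\chi_i\chi_j]$ is the probability that $i$ and $j$ share a block, which is the product of the $q_e$ along their path. So, under $P$,
\[
\EE[\chi_1\chi_2]=\EE[\chi_3\chi_4]=\tfrac18,\qquad
\EE[\chi_1\chi_3]=\EE[\chi_2\chi_4]=\tfrac45\cdot\tfrac12\big(\tfrac14+\tfrac1{16}\big)=\tfrac18 .
\]
Exchanging the labels $2$ and $3$ permutes these four products and fixes the other products of even degree. Products of odd degree have mean zero, by the symmetry of the two states. A distribution on $\{\pm1\}^4$ is determined by the means of all products of distinct coordinates, so the exchange preserves $P$. Thus $P$ is also an equal mixture of two parameter vectors on $T'=13|24$. For $n>4$, attach the same subtree, with the same parameters, at leaf $4$ throughout. The two trees remain distinct and the two mixtures remain equal.

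Now choose each $\theta_s$ from the two vectors on $T$ by a fair coin toss. For every outcome of the tosses, a consistent method returns $T$ with probability tending to $1$. By bounded convergence, it therefore does so on independent samples from $P$. The same holds for $T'$, a contradiction.

\medskip
\noindent{\em Part (ii).}
Take the states to be $\ZZ_r$, with $r\ge3$. Put $\omega(1)=1$, $\omega(-1)=-1$ and $\omega(x)=0$ otherwise; for $r=3$, $\omega(x-y)$ is the payoff in rock--paper--scissors. For distinct leaves $a,b,c,d$, let
\[
h_{abcd}=\omega(\chi_a-\chi_c)\,\omega(\chi_b-\chi_d).
\]
Condition on the restriction of $\Pi$ to these four leaves.
\begin{itemize}
\item If some leaf is alone in its block, its state is uniform and independent of the other three. The mean is then $0$, since $\sum_x\omega(x)=0$.
\item If $a$ and $c$ share a block, then $h_{abcd}=0$.
\item If the blocks are $ab|cd$, then $h_{abcd}=\omega(\chi_a-\chi_c)^2$, with mean $2/r$.
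\item If the blocks are $ad|bc$, then $h_{abcd}=-\omega(\chi_a-\chi_c)^2$, with mean $-2/r$.
\end{itemize}
These cases cover all possibilities, so
\[
\EE[h_{abcd}]=\tfrac2r\big(\rho(ab|cd)-\rho(ad|bc)\big).
\]
By (\ref{rho}), this is positive if $T$ displays $ab|cd$, and negative if $T$ displays $ad|bc$. By Lemma~\ref{avg}, with probability tending to $1$ the averages $\bar h_{abcd}$ have these signs for all of the finitely many quadruples concerned.

Say that a tree {\em passes} if $\bar h_{abcd}>0$ whenever it displays $ab|cd$. Our method returns a tree that passes, or an arbitrary tree if none does. On the event just described $T$ passes. Every other tree fails, since by Lemma~\ref{quartet}(b) it displays some $ab|cd$ for which $T$ displays $ad|bc$.

\medskip
\noindent{\em Part (iii).}
Fix a site and write $P_t=e^{tQ}$. Two leaves whose last common ancestor has height $t$ agree with probability $g(t)=\sum_{x,z}\pi_zP_t(z,x)^2$. For $\tau>0$, convexity and $\pi P_\tau=\pi$ give
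\[
g(t+\tau)=\sum_{x,z}\pi_z\Big(\sum_yP_\tau(z,y)P_t(y,x)\Big)^2
<\sum_{x,y,z}\pi_zP_\tau(z,y)P_t(y,x)^2=g(t).
\]
The inequality is strict because $\pi$ and $P_\tau$ have positive entries, and the invertible matrix $P_t$ has a non-constant column.

Give the edge from $u$ to its child $v$ the positive weight $\frac12(g(t_v)-g(t_u))$. Since $g(0)=1$, the weights on the path between two leaves add up to the probability that those leaves differ. Suppress the root, adding the weights of its two edges.

The weights depend continuously on the site parameter, so on the compact set $C$ they are all at least some $\epsilon>0$. Averaging them over the $k$ sites shows that the expected uncorrected dissimilarity is a path metric on $T$ with weights at least $\epsilon$. By Lemma~\ref{avg}, with probability tending to $1$ every observed dissimilarity is within $2^{-n}\epsilon$ of its expectation. Lemma~\ref{nj} now applies.

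\medskip
\noindent{\em Part (iv).}
Under either CM--$N_\infty$ or NCM--$N_\infty$, a tree has positive likelihood exactly when every observed partition is realizable on it. This always holds for $T$. Given $T'\ne T$, choose $ab|cd$ displayed by $T$ but not by $T'$, using Lemma~\ref{quartet}(b). By (\ref{rho}), and Lemma~\ref{avg} applied to an indicator function, with probability tending to $1$ some observed partition restricts to $ab|cd$. Such a partition is not realizable on $T'$. As there are finitely many trees, with probability tending to $1$ only $T$ has positive likelihood. \qed

\end{document}
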